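# Balancing Many Online Algorithms with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a randomized online algorithm can compete with $k$ given online algorithms at once, with a separate factor for each. For load balancing and resource allocation, we determine all achievable vectors of factors up to an additive logarithmic term in each coordinate. The best common factor is $\ln k+\Theta(\ln\ln k)$. For metrical task systems it is $2\ln k+(4+o(1))\ln\ln k$.

## 1 Introduction

An operator who makes decisions online often has several plans to choose from. A scheduler, for instance, may have one plan for each forecast of the day's jobs, and a conservative algorithm for days that match no forecast. Some plans are more credible than others, and the operator wants a stronger guarantee with respect to those.

Mahdian, Nazerzadeh and Saberi [12] formalized this for two algorithms. For load balancing and resource allocation, they stay within a factor $\gamma_1$ of one algorithm and $\gamma_2$ of the other whenever $1/\gamma_1+1/\gamma_2\le1$, and they prove that no deterministic rule does better. Their rule follows the algorithm for which $\gamma_i$ times the cost so far is smallest. It extends to $k$ algorithms when $\sum_i1/\gamma_i\le1$. We ask what replaces this condition when the rule may use randomness.

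Let $V_{\mathcal A}(I)$ be the cost of algorithm $\mathcal A$ on instance $I$. Instances are chosen obliviously, and $k\ge2$.

**Definition 1 (Achievable factors).** *A combiner is a randomized online algorithm $\mathcal H$ that sees, with each job, the recommendations of online algorithms $\mathcal A_1,\dots,\mathcal A_k$. A vector $\gamma\in[1,\infty)^k$ is achievable if some combiner satisfies $\mathbb E\,V_{\mathcal H}(I)\le\min_i\gamma_iV_{\mathcal A_i}(I)$ for every instance and every choice of the algorithms.*

**Definition 2 (Admissible factors).** *A vector $\gamma\in[1,\infty)^k$ is admissible if, for some $s\in[1/2,1)$,*
$$\sum_{i=1}^k e^{-s\gamma_i}\le 1-s. \tag{1}$$

Our main result is that these notions agree up to an additive $O(\ln 2\gamma_i)$ in coordinate $i$, uniformly in $k$. The algorithm is the rule of [12] with the fixed weights replaced by independent random ones, drawn once at the start.

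One might expect the simpler condition $\sum_i e^{-\gamma_i}\le1$, but it is not sufficient at this precision. For any $\eta\in(0,1/2)$ one can achieve $\gamma_j=(1+\eta)\ln j+O(\ln(1/\eta))$ for all $j$. However, if $\gamma_1$ is held fixed, then $\gamma_j/\ln j$ stays bounded away from $1$ for large $j$. A constant guarantee against a single algorithm therefore costs a multiplicative factor against the others.

When all factors are equal, the optimum lies between $\ln k+(2-\ln2-o(1))\ln\ln k$ and $\ln k+2\ln\ln k+O(1)$. We do not close the gap between these two coefficients. For metrical task systems our bounds match, and give $2\ln k+(4+o(1))\ln\ln k$.

To our knowledge, earlier results for many algorithms are tight only up to constant factors. The closest is due to Azar, Broder and Manasse [2], who combine algorithms for metrical task systems optimally to that precision and allow unequal guarantees. Fiat et al. [7] proved a $\Theta(\log k)$ bound for traversing $k$ disjoint paths. Factors of $O(\log k)$ are known for fractional covering [1] and for fractional [5] and integral [6] load balancing. For paging, the deterministic condition $\sum_i1/\gamma_i\le1$ appears in [8]. Blum and Burch [3] obtain a factor $1+\epsilon$ with an additive term proportional to the diameter of the state space, which has no bounded analogue here.

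For $k=2$, the game in Section 3 is a case of online vertex cover with arrivals on both sides, studied by Wang and Wong [13] and Lu [11]. Our estimates contain additive constants and do not improve on theirs. Following a randomly perturbed leader is a standard idea in online learning [9]. Our weight distribution and the first phase of our lower bound draw on randomized ski rental [10].

Section 2 presents the algorithm for load balancing. Section 3 applies it to resource allocation and reduces lower bounds for both problems to one game. Section 4 determines the trade-off.

## 2 Online Load Balancing

Jobs arrive one at a time. Each job reveals its load on every server, possibly infinite, and must be assigned irrevocably. The cost is the largest total load on a server. We write $w_i(t)$ for the cost of $\mathcal A_i$ after $t$ jobs, which is nondecreasing in $t$.

Following one randomly chosen algorithm gives no guarantee, since that algorithm may be arbitrarily bad. Following the cheapest algorithm can lose a factor of $k$.

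**Example** There are servers $0,1,\dots,k$ and jobs $1,\dots,k$. Job $t$ has load $1+(t-1)\epsilon$ on server $0$ and $1+t\epsilon$ on server $t$. Algorithm $\mathcal A_t$ sends it to server $0$, and all the others send it to server $t$. Then $\mathcal A_t$ is the cheapest algorithm at time $t$. Following the cheapest puts load at least $k$ on server $0$, although every $\mathcal A_i$ costs at most $1+k\epsilon$.

Our algorithm is given in Figure 1. Let $\Psi(z)=\int_1^z e^v\,dv/v$. Given $s\in(0,1)$ with $s(\gamma_i-1)>1$ for all $i$, define the densities
$$f_i(u)=\frac{e^{su}}{u\,\Psi(s(\gamma_i-1))}\qquad\text{for } 1/s\le u\le\gamma_i-1,$$
and put $\delta_i=f_i(1/s)=es/\Psi(s(\gamma_i-1))$.

> **Algorithm $\mathcal R(\gamma,s)$:**
> Draw $\theta_1,\dots,\theta_k$ independently, where $\theta_i$ has density $f_i$.
> When job $t$ arrives, follow an algorithm $\mathcal A_i$ that minimizes $\theta_iw_i(t)$.

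*Figure 1: The randomized combiner.*

A *run* of $i$ is a maximal interval of steps in which $\mathcal A_i$ is followed. If the run ends at step $t$, its *price* is $w_i(t)$. Let $R$ be the total price of all runs. The first lemma is the accounting used in [12].

**Lemma 1.** *The cost of $\mathcal R(\gamma,s)$ is at most $R$.*

*Proof.* Let $t$ be the last step at which $\mathcal A_i$ is followed. The jobs placed on its recommendation put load at most $w_i(t)$ on any server. Sum over $i$. □

Let $F_i(u)=\Pr[\theta_i<u]$ and $K_i(u)=\mathbb E[\theta_i^{-1}\mathbf 1\{\theta_i<u\}]$.

**Lemma 2.** *For all $u\ge0$, we have $f_i(u)+K_i(u)\le sF_i(u)+\delta_i$.*

*Proof.* Below $1/s$ the left side is zero, and at $1/s$ equality holds. On the support, $f_i'=sf_i-f_i/u$ and $K_i'=f_i/u$, so both sides have derivative $sf_i$. Beyond the support, $f_i$ drops to zero and the other terms stay constant. □

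The next lemma uses only that the costs are nondecreasing and independent of the weights.

**Lemma 3.** *If $s+\sum_i\delta_i\le1$, then after any number $n$ of steps, $\mathbb E R\le\min_i\gamma_iw_i(n)$.*

*Proof.* A run that ends while some cost is zero has price zero. We discard those steps and assume that all costs are positive. Fix an index $*$ with finite final cost, and let $L=(\gamma_*-1)w_*(n)$. The leader is almost surely unique at every step. A run of $*$ that ends at step $n$ has price $w_*(n)$. We show that all the other runs have expected total price at most $L$.

Fix $i$, condition on the weights other than $\theta_i$, and let $Y(t)=\min_{j\ne i}\theta_jw_j(t)$. For $0\le x<Y(n)$, define
$$\tau_i(x)=\min\{t:Y(t)>x\},\qquad u_i(x)=\frac{x}{w_i(\tau_i(x))}.$$
For larger $x$, put $u_i(x)=0$. The function $u_i$ starts at zero, is piecewise linear, and jumps only downward. Thus $U=\{x<L:u_i(x)>\theta_i\}$ is a finite union of intervals.

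Consider one of the other runs of $i$, ending at step $t$. We have $\theta_iw_i(t)<Y(t)\le L$. For $i\ne*$, the last inequality follows from $Y(t)\le\theta_*w_*(t)$. For $i=*$, it follows from $Y(t)\le Y(t+1)<\theta_*w_*(t+1)$.

Every $x\in(\theta_iw_i(t),Y(t))$ has $\tau_i(x)\le t$ and hence belongs to $U$. If $(\alpha,\beta)$ is the component of $U$ containing this interval, the price of the run is at most $\beta/\theta_i$.

Different runs give different components. Indeed, suppose a later run ends at $t'$, and let $x_0=Y(t+1)$. Then
$$Y(t)\le x_0<\theta_iw_i(t+1)\le\theta_iw_i(t').$$
Also $\tau_i(x_0)>t+1$, so $u_i(x_0)<\theta_i$. Hence $x_0\notin U$, and $x_0$ separates the two intervals.

Each component begins where $u_i$ crosses $\theta_i$ continuously, so
$$\frac{\beta}{\theta_i}=w_i(\tau_i(\alpha))+\frac{\beta-\alpha}{\theta_i}.$$
On a linear piece of slope $1/w$, such a crossing has probability $\int f_i(u_i(x))\,dx/w$ and contributes $w$ to the first term. Averaging over $\theta_i$, the total price of these runs is therefore at most
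$$\int_0^L\big(f_i(u_i(x))+K_i(u_i(x))\big)\,dx\le\int_0^L\big(sF_i(u_i(x))+\delta_i\big)\,dx. \tag{2}$$

Now remove the conditioning. The event $\theta_i<u_i(x)$ says that at some step $\theta_iw_i$ is below $x$ while every other $\theta_jw_j$ is above $x$. Since costs never decrease, this holds for at most one $i$. Thus $\sum_i\mathbb E F_i(u_i(x))\le1$ for every $x$. Summing (2) over $i$ gives at most $(s+\sum_i\delta_i)L\le L$. □

Lemmas 1 and 3 give the result of this section.

**Theorem 4.** *For load balancing, $\mathcal R(\gamma,s)$ achieves $\gamma$ whenever*
$$s+\sum_{i=1}^k\frac{es}{\Psi(s(\gamma_i-1))}\le1. \tag{3}$$

## 3 Online Resource Allocation

In the resource allocation problem of [12], each job must be assigned to one of its permitted sets of servers. The algorithm pays a serving cost for the assignment, and an activation cost for each server the first time it is used. Set cover, facility location and generalized Steiner tree are special cases.

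**Theorem 5.** *Under condition (3), $\mathcal R(\gamma,s)$ achieves $\gamma$ for online resource allocation.*

*Proof.* Every activation or serving cost incurred while following $\mathcal A_i$ has also been paid by $\mathcal A_i$ by that time. So Lemma 1 holds here too, and Lemma 3 applies. □

Our lower bounds concern the following game.

**Definition 3 (Selection game).** *An oblivious adversary reveals vectors $w(1)\le w(2)\le\cdots$ in $(0,\infty]^k$, each with a finite entry. After seeing $w(t)$, the player selects an index $i$ of finite cost. It pays $w_i(t)$ minus what it has already paid for $i$.*

We call $\gamma$ *feasible* if, for all $n$, $W$ and $\epsilon>0$, some randomized strategy has the following guarantee. On every sequence of at most $n$ steps whose finite entries are at most $W$, its expected payment is at most $\min_i\gamma_iw_i+\epsilon$, where $w$ is the last vector.

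**Lemma 6.** *If $\gamma$ is achievable for load balancing or for set cover, then it is feasible.*

The proof is in Appendix A. It allows the combiner to make decisions that no algorithm recommends.

## 4 The Optimal Trade-off

The next two theorems hold for each of load balancing, set cover and general resource allocation.

**Theorem 7.** *There is an absolute constant $C$ such that, with $\gamma_i^+=\gamma_i+C\ln(2\gamma_i)$, the following hold for every $k$.*

1. *If $\gamma$ is admissible, then $\gamma^+$ is achievable.*
2. *If $\gamma$ is achievable, then $\gamma^+$ is admissible.*

**Theorem 8.** *Let $c_k$ be the infimum of all $c$ for which $(c,\dots,c)$ is achievable. For large $k$,*
$$\ln k+(2-\ln2-o(1))\ln\ln k\;\le\;c_k\;\le\;\ln k+2\ln\ln k+4.$$

### 4.1 A hard distribution

We construct a random sequence for the selection game. Its parameters are $g,h\ge1$, $\ell\ge0$ and $0<D\le h$. It uses two disjoint sets of indices.

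- There are $N\ge1$ *expensive* indices. Each has $\gamma_i\le g$ and initial cost $1$.
- The *cheap* indices have $\gamma_i\le h$. They form groups $m=1,\dots,\lceil h\ell\rceil$. Group $m$ has at least $e^D\ln(gh)$ members, each of cost $m/(hD)$.

All other indices have infinite cost. We say that an index *dies* when its cost becomes infinite.

A clock $x$ runs continuously from $0$. The first step occurs at time $0$, and each change of costs is another step. All random events are generated independently.

In the *first phase*, $x<\ell$, a cheap index of cost $w$ dies at rate $1/w$. The expensive costs do not change, and the whole game ends at rate $1$.

The *second phase* begins at time $\ell$, when all cheap indices die. From then on, an expensive index of cost $w$ dies at rate $1/w$. It *succeeds* if it is alive when $x\ge(g+1)w$. The game ends at the first success. If the last live index is about to die, the game ends instead.

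Let $q$ be the probability that a single expensive index, left to run through the second phase, succeeds. Here $q=\min\{1,e^{\ell-g-1}\}$.

**Lemma 9.** *Cut the game off after $n$ steps, and let $T_n$ be the time at which play stops. Every strategy pays at least $\mathbb E T_n$ in expectation.*

*Proof.* We may let the player see the clock and all past events. Let $\Phi$ be the total cost of the live indices it has selected, and set $\Phi=0$ when the game ends. Selecting a new index increases $\Phi$ by the amount paid.

Between steps, the player holds a live index. If that index is expensive and $x<\ell$, the game ends at rate $1$ and $\Phi$ falls by at least $1$. Otherwise the index dies at rate $1/w$ and $\Phi$ falls by $w$. So $\Phi$ falls at expected rate at least $1$.

It follows that the total payment minus $x+\Phi$ is a submartingale. It starts at zero, and $\Phi\ge0$. □

**Lemma 10.** *If $\gamma$ is feasible and $(1-q)^N\le1/(6g)$, then $\ell>0$ and*
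$$e^{-\ell}\le\frac{2(h-D+2)}{D}.$$

*Proof.* Let $T$ be the final time and $B$ the final value of $\min_i\gamma_iw_i$. Costs only grow, so feasibility and Lemma 9 give $\mathbb ET_n\le\mathbb EB+\epsilon$ for all $n$ and $\epsilon$. Hence $\mathbb E[T-B]\le0$.

Suppose the second phase is reached. A success gives $T-B\ge1$. No success occurs with probability at most $1/(6g)$, and in that case $B\le2g$. The second phase therefore contributes at least $e^{-\ell}/2$ to $\mathbb E[T-B]$. In particular, $\ell>0$.

Suppose instead that the game ends at time $x<\ell$. Each member of group $\lceil hx\rceil$ is alive with probability at least $e^{-D}$, so the entire group is dead with probability at most $1/(gh)$. If a member is alive, then $B\le(hx+1)/D$. In any case $B\le g$. Thus
$$\mathbb E[B-T\mid T=x]\le\frac{x(h-D)+1}{D}+\frac1h\le\frac{x(h-D)+2}{D}.$$
Integrating against $e^{-x}dx$, the first phase contributes at least $-(h-D+2)/D$ to $\mathbb E[T-B]$. □

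### 4.2 Computing the achievable factors

Order the factors so that $\gamma_1\le\dots\le\gamma_k$, and put
$$d_i=\gamma_i-\ln i+7\ln(2\gamma_i).$$

**Lemma 11.** *If $\gamma$ is feasible, then $d_i\ge1$ and $e^{-d_i}\le d_j/\gamma_j$ for all $i,j$.*

*Proof.* Set $g=\gamma_i$ and $\ell=g-\ln i+4\ln(2g)$. Let the odd indices up to $i$ be expensive, so that $N\ge i/2$. With a first phase of length $\max\{\ell,0\}$, either $q=1$ or $q\ge(2g)^4/(ei)$. Consequently
$$(1-q)^N\le e^{-(2g)^4/(2e)}\le\frac1{6g}.$$
If $\ell\le0$, no cheap indices are needed and Lemma 10 gives a contradiction. So $\ell>0$, and $d_i=\ell+3\ln(2g)\ge1$.

Let $h=\gamma_j$, and suppose that $e^{-d_i}>d_j/h$. Then $h>d_je^\ell(2g)^3$, which implies $\ell\le h$, $g\le h$ and $d_j\le h/4$. Set $D=h-d_j\ge3h/4$.

The cheap groups require at most $6h^3e^D$ indices. Since $j=e^D(2h)^7$, the even indices up to $j$ suffice. Lemma 10 gives
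$$e^{-d_i}\le\frac{e^{-\ell}}8\le\frac{d_j+2}{4D}\le\frac{d_j}{h},$$
a contradiction. □

Taking $i=1$ shows that $\ln j\le(1-e^{-d_1})\gamma_j+7\ln(2\gamma_j)$. This is the multiplicative loss mentioned in the introduction.

*Proof of Theorem 7.* For the first part, take $s$ satisfying (1), and let $z=s(\gamma_i^+-1)$. For large $C$ we have $z\ge2$, so $\Psi(z)\ge(e^z-e)/z\ge e^z/(2z)$. Therefore
$$\frac{es}{\Psi(z)}\le2eze^{-z}\le2e^2\gamma_i^+(2\gamma_i)^{-C/2}e^{-s\gamma_i}\le e^{-s\gamma_i}, \tag{4}$$
once $C$ is large enough. Hence $\gamma^+$ satisfies (3).

For the second part, $\gamma$ is feasible by Lemma 6. Put $\eta=\min\{1/2,\min_jd_j/\gamma_j\}$ and $s=1-\eta$. Then $\eta\gamma_i\le d_i$, and Lemma 11 gives $e^{-d_i}\le\eta$. Using the second inequality when $\eta\gamma_i\le1$ and the first otherwise, we get $e^{\eta\gamma_i-d_i}\le e\eta\gamma_i$. Thus
$$e^{-s\gamma_i^+}\le e^{\eta\gamma_i-d_i}\,\frac{(2\gamma_i)^{7-C/2}}{i}\le2\eta\,\frac{(2\gamma_i)^{8-C/2}}{i}.$$
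Since $d_i>0$, we have $2\gamma_i\ge\max\{2,(\ln i)/4\}$. The series
$$\sum_{i\ge1}\frac1i\max\{2,(\ln i)/4\}^{8-C/2}$$
converges for $C>18$ and tends to zero as $C\to\infty$. So $\sum_ie^{-s\gamma_i^+}\le\eta=1-s$ for a suitable absolute constant $C$. □

### 4.3 Computing the common factor

For Theorem 8 we let expensive indices die gradually and occasionally recover. A player who waits for a recovery pays the rising cost. A player who leaves may find that it was unnecessary.

We also treat the game *without credit*, in which payments for an index are forgotten when the player leaves it. In that game the total payment equals the total run price $R$.

Let $\ln k\le g\le2\ln k$, and set
$$\ell=\ln\ln k-2\ln\ln\ln k,\qquad\kappa=\ell^{-1/2},\qquad J=\lceil\ell\rceil.$$
For the selection game, put $\lambda=(1+5\kappa)/2$, $z=\ln2$ and $a=1-\ln2$. For the game without credit, put $\lambda=0$, fix any $z>0$, and put $a=1-e^{-z}$. Define
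$$\Delta(x)=\frac z{Jx},\qquad p(x)=\frac{\Delta(x)}{1+\kappa-\lambda},\qquad P(x)=1-(1-p(x))^J.$$

We change only the second phase. An index of cost $w\le1+\kappa/2$ now receives *alarms* at rate
$$r=\frac1{w-\lambda P(x)}.$$
The clock stops during an alarm. The cost of the index rises by $\Delta(x)$ in each of up to $J$ steps. After the player responds to a rise, the alarm ends with probability $p(x)$, in which case we call it *false*. If it has not ended after $J$ rises, the index dies in one further step.

An index of cost $w>1+\kappa/2$ dies at rate $1/w$, as before. For large $k$, all finite expensive costs lie in $[1,1+\kappa]$, and $P(x)\le\kappa$ for $x\ge\ell$.

**Lemma 12.** *Lemmas 9 and 10 hold for the modified distribution, in the corresponding game.*

**Lemma 13.** *For the modified distribution, $\ln q\ge\ell-g+(a-o(1))\ln\ln k$.*

Both lemmas are proved in Appendix B.

*Proof of Theorem 8.* For the upper bound, take $s=1-1/\ln k$ and $\gamma_i=\ln k+2\ln\ln k+4$. Then $s(\gamma_i-1)=\ln k+2\ln\ln k+2-o(1)$. The first inequality in (4) gives $\delta_i\le(2/e+o(1))/(k\ln k)$, so (3) holds.

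For the lower bound, fix $\epsilon\in(0,1)$ and suppose that the common factor
$$g=h=\ln k+(1+a-\epsilon)\ln\ln k$$
is feasible. Take $N=\lceil k/2\rceil$ and $D=\ln k-2\ln\ln k$. The cheap groups need only $o(k)$ indices.

By Lemma 13, $Nq\ge(\ln k)^{\epsilon-o(1)}\ge\ln(6g)$. Lemma 12 therefore gives $e^{-\ell}=O(\ln\ln k/\ln k)$. But $e^{-\ell}=(\ln\ln k)^2/\ln k$, a contradiction for large $k$. Lemma 6 completes the proof. □

Letting $z$ be an arbitrarily large constant, the same argument gives a lower bound of $\ln k+(2-o(1))\ln\ln k$ for the game without credit. This matches Lemma 3.

Theorem 8 also separates randomized from fractional combiners for set cover. Consider the standard fractional update [4, 1], which raises each recommended set $S$ at rate $x_S+\delta$ until the new element is covered. Its cost grows at rate at most $1+k\delta$, and each set used by $\mathcal A_i$ is raised for time at most $\ln(1+1/\delta)$. With $\delta=1/(k\ln k)$, the factor is $\ln k+\ln\ln k+O(1)$. Since $2-\ln2>1$, no randomized integral combiner matches it.

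### 4.4 Metrical task systems

In a metrical task system, an algorithm moves in a metric space from a given starting point. Each task assigns a cost in $[0,\infty]$ to every point. The algorithm pays for its movement and for the task at its new position.

**Theorem 14.** *The best common factor achievable for $k$ algorithms in all metrical task systems is $2\ln k+(4+o(1))\ln\ln k$.*

*Proof.* A run of $i$ ending at step $t$ can be served by traveling from the start to $\mathcal A_i$, following it, and returning. This costs at most $2w_i(t)$. By the triangle inequality, $\mathcal R(\gamma,s)$ costs at most $2R$, which gives the upper bound.

For the lower bound, use $k$ rays joined at the starting point, as in [7]. Given $w(t)$, issue a task that costs zero at distance $w_i(t)$ on ray $i$, for each finite entry, and is infinite elsewhere. Algorithm $\mathcal A_i$ stays on ray $i$ and has cost $w_i(t)$.

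A combiner with factor $c$ defines a strategy in the game without credit. Its total movement is $2R$ minus its final distance from the start. Append a task that kills every index except one of smallest final cost $w$. This cannot decrease $R$, and it forces the final distance to be $w$. Hence $\mathbb ER\le(c+1)w/2$, and Section 4.3 gives
$$(c+1)/2\ge\ln k+(2-o(1))\ln\ln k.\qquad\square$$

## 5 Conclusion

Randomizing the weights in the balancing rule of [12] attains the optimal trade-off among any number of algorithms, up to additive logarithmic terms. The coefficient of $\ln\ln k$ in Theorem 8 remains open. Lowering it below $2$ requires using the credit gained by returning to an algorithm followed earlier.

Our lower bounds do not cover metric facility location or Steiner tree, and the load balancing instances use many servers. Better trade-offs may be possible in those metric problems or with few servers.

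## References

[1] K. Anand, R. Ge, A. Kumar, and D. Panigrahi. Online algorithms with multiple predictions. In *ICML*, 2022.

[2] Y. Azar, A. Z. Broder, and M. S. Manasse. On-line choice of on-line algorithms. In *SODA*, 1993.

[3] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

[4] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 34, 2009.

[5] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. In *NeurIPS*, 2022.

[6] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[7] A. Fiat, D. P. Foster, H. Karloff, Y. Rabani, Y. Ravid, and S. Vishwanathan. Competitive algorithms for layered graph traversal. *SIAM J. Comput.*, 28, 1998.

[8] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *J. Algorithms*, 12, 1991.

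[9] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

[10] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 11, 1994.

[11] T. Lu. Tight lower bounds for online vertex cover under vertex arrivals. arXiv:2608.09210, 2026.

[12] M. Mahdian, H. Nazerzadeh, and A. Saberi. Online optimization with uncertain information. *ACM Trans. Algorithms*, 8, 2012.

[13] Y. Wang and S. C. Wong. Two-sided online bipartite matching and vertex cover: Beating the greedy algorithm. In *ICALP*, 2015.

## A Proof of Lemma 6

Fix $n$, $W$ and $\epsilon$. Every legal strategy pays at most $kW$. In both constructions the player simulates the combiner on an instance built from the game sequence.

**Set cover.** Choose a small $\xi>0$ and an integer $M\ge kW/\xi$. The elements are the vectors in $[M]^k$. For $i\in[k]$ and $b\in[M]$, the set $S_{i,b}$ consists of the vectors whose $i$th coordinate is $b$. Algorithm $\mathcal A_i$ covers each element using its $i$th coordinate.

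Let $v_i(t)=\lceil w_i(t)/\xi\rceil$, or $M$ if $w_i(t)=\infty$. At step $t$, present all new elements of $\prod_i[v_i(t)]$. The cost of $\mathcal A_i$ is then $v_i(t)$.

For some $i$, the combiner now owns all of $S_{i,1},\dots,S_{i,v_i(t)}$. Otherwise, choosing a missing value in every coordinate would give an uncovered element. The player selects such an $i$, so its payment is at most $\xi$ times the combiner's cost.

If this $i$ has infinite cost, the player instead makes arbitrary legal selections from then on. The same bound holds, because the combiner owns at least $M$ sets. The expected payment is therefore at most $\min_i\gamma_i(w_i+\xi)$.

**Load balancing.** Use $Mk^n$ servers, with $M$ large. After step $t$, each server has a label $\sigma\in[k]^t$. Let $h_i(\sigma)=w_i(t')$, where $t'$ is the last position of $i$ in $\sigma$. Let $h_i(\sigma)=0$ if $i$ does not occur.

At step $t$, partition the servers of each label $\sigma\in[k]^{t-1}$ uniformly at random into ordered $k$-tuples. Release one job per tuple. Its load on the $i$th member is $w_i(t)-h_i(\sigma)$, or infinity if $w_i(t)=\infty$. Its load outside the tuple is infinite.

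Algorithm $\mathcal A_i$ recommends the $i$th member, whose label becomes $\sigma i$. By telescoping, the cost of $\mathcal A_i$ is $w_i(t)$. The construction does not depend on the combiner's decisions.

Call a server *full* if the combiner has assigned to it the job of every tuple containing it. Put $\rho_0=1$ and $\rho_t=\rho_{t-1}^k/(2k)$. The player maintains the following invariant: if $\sigma$ is its sequence of $t$ selections, then at least a $\rho_t$ fraction of the servers labeled $\sigma$ are full.

Suppose the invariant holds before step $t$. As $M\to\infty$, the fraction of tuples in class $\sigma$ whose members are all full has mean at least $\rho_{t-1}^k-o(1)$ and variance $o(1)$. With probability $1-o(1)$, this fraction is at least $\rho_{t-1}^k/2$. The player selects the position used most often by the combiner on these tuples, which preserves the invariant. The selection is almost surely legal, since the combiner has finite expected cost.

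A full server labeled $\sigma$ has load exactly equal to the player's payment. If the invariant ever fails, the player continues arbitrarily. For large $M$, this has probability at most $\epsilon/(kW)$. The expected payment thus exceeds the combiner's expected cost by at most $\epsilon$. □

## B Remaining Proofs from Section 4

*Proof of Lemma 12.* The proof of Lemma 10 uses only Lemma 9, independence, and the bound $2$ on finite expensive costs. It therefore suffices to give a new nonnegative potential for Lemma 9.

Consider first the selection game. Cheap indices contribute as before. If $S$ is the set of live expensive indices selected so far, they contribute
$$\Phi(S)=\begin{cases}0,&S=\emptyset,\\ w_i,&S=\{i\},\\ 1+\kappa+(1+3\kappa)\sum_{j=2}^{|S|}1/j,&|S|\ge2.\end{cases}$$
A pair has potential $1+\lambda$. Adding an index to a nonempty set increases the potential by at most $\lambda\le1$, which the payment covers. Since $\Phi(S)\ge1$ for nonempty $S$, the analysis of the first phase is unchanged.

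During an alarm for $i$, let $\pi$ be the conditional probability that it will prove false. Replace $\Phi(S)$ by $\lambda\pi$ if $S=\{i\}$, and otherwise by
$$\pi\Phi(S)+(1-\pi)\Phi(S\setminus\{i\}).$$
We check that, once the alarm has begun, payments cover every expected increase of the potential.

- Suppose $S\ne\{i\}$. Then $\Phi(S)$ does not depend on $w_i$, so the random moves preserve the expected potential. A new selection increases it by at most $\lambda$.
- Suppose $S=\{i\}$ and the player selects a new index $j$. It pays $w_j$, and the potential becomes $\pi(1+\lambda)+(1-\pi)w_j\le\lambda\pi+w_j$.
- Suppose $S=\{i\}$ and the player stays. It pays $\Delta$. Write $\pi=p+(1-p)\pi'$, where $\pi'$ applies if the alarm continues. The expected next potential is
$$pw_i+(1-p)\lambda\pi'=\lambda\pi+p(w_i-\lambda)\le\lambda\pi+\Delta.$$

It remains to check that the potential falls at rate at least $1$ while the clock runs. If $S=\{i\}$, the start of an alarm lowers it by $w_i-\lambda P$, and this happens at the reciprocal rate. If $w_i>1+\kappa/2$, a death lowers it by $w_i$ at rate $1/w_i$.

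If $|S|=m\ge2$, each member dies at rate at least $(1-\kappa)/(1+\kappa)\ge1/(1+3\kappa)$. Each death lowers the potential by at least $(1+3\kappa)/m$. The total rate of decrease is again at least $1$.

In the game without credit, count only the currently selected index, and give it potential zero during its own alarm. A switch costs the full price of the new index. The calculations for $S=\{i\}$ then apply with $\lambda=0$. □

*Proof of Lemma 13.* Put $G=g+1$. We count histories of one index with the following properties:

- It has false alarms at times $\ell\le x_1<\dots<x_m\le G$, lasting $j_1,\dots,j_m$ rises.
- Its total increase $\sum_bj_b\Delta(x_b)$ is at most $\kappa/2$.
- It has no other alarm before time $T=Gw\le2G$, where $w$ is its final cost.

Every such history succeeds, and its probability density is
$$\exp\Big(-\int_\ell^Tr(x)\,dx\Big)\prod_{b=1}^m r(x_b)\,p(x_b)(1-p(x_b))^{j_b-1}. \tag{5}$$

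We have $r(x)\le1/w(x)+\lambda P(x)/(1-\kappa)$. Since costs are at least $1$, integration by parts gives
$$\int_\ell^T\frac{dx}{w(x)}\le G-\ell+\sum_bx_bj_b\Delta(x_b)=G-\ell+\sum_b\frac{zj_b}J.$$
Also, $P\le Jp$ gives
$$\int_\ell^T\frac{\lambda P(x)}{1-\kappa}\,dx\le A:=\frac{\lambda z\ln(2G/\ell)}{(1-\kappa)(1+\kappa-\lambda)}.$$
Finally, $r\ge1/(1+\kappa)$ and $(1-p)^{j-1}\ge1-\kappa$. So (5) is at least $e^{\ell-G-A}\prod_b\nu(x_b,j_b)$, where
$$\nu(x,j)=\frac{1-\kappa}{1+\kappa}\,p(x)\,e^{-zj/J}\qquad\text{on }[\ell,G]\times[J].$$

The total mass of $\nu$ is
$$|\nu|=\Big(\frac{1-e^{-z}}{1-\lambda}+o(1)\Big)\ln(G/\ell).$$
Summing and integrating $\prod_b\nu(x_b,j_b)$ over our histories gives $e^{|\nu|}$ times the probability that a Poisson process of intensity $\nu$ has total increase at most $\kappa/2$. Its expected total increase is at most
$$\int_\ell^\infty J^2p(x)\Delta(x)\,dx=O(1/\ell)=o(\kappa).$$
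By Markov's inequality, that probability is at least $1/2$. Consequently,
$$\ln q\ge\ell-G-A+|\nu|-\ln2=\ell-g+\Big(\frac{1-e^{-z}-\lambda z}{1-\lambda}+o(1)\Big)\ln\ln k.$$
In both games the coefficient tends to $a$. □
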